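\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algpseudocode,float}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\floatstyle{ruled}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}

\title{The Price of Preserving a Commons:\\ Sharp Bounds under Joint Feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regulator who observes only the state of a commons can charge all its users for depletion. If rewards have range $R$ and some joint policy meets the depletion budget with slack $\sigma$, the price $R/\sigma$ suffices for a team. The corresponding Lagrangian guarantees for self-interested users assume that each user can meet the budget alone, which fails in a fishery. We determine the price needed without that assumption. In every finite $n$-agent game, the price $(2n-1)R/\sigma$ admits an exact coarse correlated equilibrium supported entirely on feasible joint policies, and $nR/\sigma$ admits one that is feasible on average. Both constants are optimal. For correlated equilibrium with $A$ policies per agent, the price needed is $nAR/\sigma$ up to a factor $O(\log A)$. For Nash equilibrium no finite price suffices. A learning rule attains the upper bounds with average regret $O(M^{-1/2})$ over $M$ epochs, and meets the budget in every epoch when it can test feasibility. The bounds also give subgame-perfect preservation over an infinite horizon without resets. They follow from a general theorem: a game within $\delta$ of a potential game has a coarse correlated equilibrium whose whole support is within $(2n-1)\delta$ of the optimal potential.
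\end{abstract}

\section{Introduction}\label{sec:introduction}

The users of a commons can preserve it together, but usually none of them can preserve it alone. This is the main obstacle to regulating self-interested learners by a price. In constrained control, one strictly feasible policy bounds the Lagrange multiplier. In constrained games, the standard argument needs a \emph{unilateral Slater condition}: every agent must have a strictly feasible reply to every behavior of the others~\citep{altman2000,das2025}.

\citet{tupayachi2026} isolate this obstacle in a Gordon--Schaefer fishery. Their framework charges a shared price for depletion and solves the priced problem in each epoch. For a team, they prove that joint abstention keeps the price bounded and the policy sequence feasible. For self-interested harvesters, they show that the unilateral condition fails in the fishery. They also give a jointly feasible game in which a Nash oracle may violate the budget at every price. Their analysis leaves open whether joint feasibility gives any guarantee for self-interested agents. Is there always a finite price at which they can be in equilibrium and within budget? How large must it be, and can they learn such behavior?

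We answer these questions with no convexity or other structure on rewards and costs. Table~\ref{tab:prices} gives the prices. For Nash equilibrium the answer is negative, whichever equilibrium is selected. For the equilibria associated with no-regret learning it is positive, and the price grows only linearly with the number of agents.

\begin{table}[ht]
\centering\small
\caption{Sufficient shared price, in units of $R/\sigma$, for $n\geq2$ agents with at most $A$ policies each. Only one jointly feasible policy with slack $\sigma$ is assumed. The first row is classical.}\label{tab:prices}
\begin{tabular}{llll}
\toprule
Solution concept & Feasible on average & Feasible on the support & Sharpness\\\midrule
Team optimum & $1$ & $1$ & optimal\\
Coarse correlated & $n$ & $2n-1$ & both optimal\\
Correlated & $nA(1+\ln A)$ & $2nA(1+\ln A)$ & $n(A-1)$ is necessary\\
Nash & none & none & a $3\times3$ example\\\bottomrule
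\end{tabular}
\end{table}

The difficulty is that small temptations accumulate. An agent will accept an extra charge of almost $R$ to gain $R$ in harvest. Its move may tempt a second agent, whose move tempts a third, and the number of joint policies is exponential in $n$. Our proof does not follow such paths. For any fixed weighting of the possible deviations, we construct a single function that accounts for all the private gains at once. Its size is controlled by the distance that the law of each agent's own policy can travel, and that distance does not depend on the other agents.

The same function analyzes a simple learning rule. Agents revise a tentative joint policy at rates determined by their regrets, and a \emph{moratorium} returns everyone to the known feasible policy. The moratorium is triggered either by a feasibility test or at a rate that grows with past budget excess. The price stays constant throughout.

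\subsection{Related work and position}\label{sec:related}

The closest predecessor is \citet{tupayachi2026}, who build on the policy sequences of \citet{das2025}. We take from them the shared depletion price, the combination of discounted rewards with an undiscounted ecological cost, and the distinction between joint and unilateral feasibility. Charging every user for an aggregate outcome is the ambient tax of \citet{segerson1988}.

Constrained correlated equilibria treat infeasible deviations as forbidden. Their existence is studied by \citet{bernasconi2023}, by \citet{boufous2023} for compact convex feasible sets, and by \citet{ni2025} under a weakened Slater condition for shared constraints. \citet{bernasconi2025} prove PPAD-completeness for agent-specific expected-cost constraints. \citet{mcmahan2024} treats almost-sure constraints by giving infeasible joint actions payoff $-\infty$. We ask a quantitative question that these results do not address. All deviations remain available, and the only deterrent is a finite charge, which is also levied on feasible behavior.

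A priced commons is a near-potential game. \citet{ui2001} and \citet{morris2005} prove qualitative robustness of equilibria on potential maximizers to incomplete information. The closest quantitative result we know is due to \citet[Corollary~5.3 of the arXiv version]{candogan2013}. In a game at distance $\delta$ from a potential game, with $h$ joint profiles, the stochastically stable profiles of logit dynamics are $4\delta h$-equilibria with potential within $4\delta(h-1)$ of the optimum. That result concerns approximate pure equilibria, and $h$ is exponential in $n$. By allowing correlation we obtain exact equilibria and a bound linear in $n$.

The use of minimax duality and a Markov chain on each agent's actions goes back to \citet{hart1989}; see also \citet{myerson1997}. Regret-weighted chains are standard in learning~\citep{hart2000,blum2007}, and overriding unsafe proposals is known as shielding~\citep{alshiekh2018}. The new ingredient is a uniform bound on the solution of a Poisson equation for the product of the agents' chains.

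\section{A Priced Commons and Its Solution Concepts}\label{sec:formulation}

There are $n$ agents. Agent $i$ has a finite policy class $\cP_i$ with $2\leq|\cP_i|\leq A$, and $\cP=\prod_i\cP_i$. A profile $\pi\in\cP$ gives agent $i$ the expected episodic reward $J_i(\pi)\in[0,R]$, where $R>0$, and causes expected depletion $C(\pi)\in[0,1]$. These functions are arbitrary. Given a budget $\varepsilon\in(0,1]$, a profile is \emph{feasible} if $C(\pi)\leq\varepsilon$. \emph{Joint feasibility} means that there is an \emph{anchor} $\pi^\dagger\in\cP$ with
\begin{equation}\label{eq:anchor}
C(\pi^\dagger)\leq\varepsilon-\sigma,\qquad\sigma>0.
\end{equation}
In the fishery, $J_i$ is discounted catch and $C$ is the expected fraction of the carrying capacity missing at the end of an episode. Joint abstention is an anchor with $\sigma=\varepsilon$.

A \emph{common charge} is any function $\Phi:\cP\to\mathbb R$. It defines the game with payoffs $u_i=J_i-\Phi$. The game at price $\lambda\geq0$ has $\Phi=\lambda C$.

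A deviation $d=(i,\phi)$ consists of an agent and a map $\phi:\cP_i\to\cP_i$. Write
\[
d\pi=(\phi(\pi_i),\pi_{-i}),\qquad g_d(\pi)=u_i(d\pi)-u_i(\pi).
\]
We use two deviation sets $\cD=\bigcup_i\cD_i$. In the \emph{coarse case}, $\cD_i$ consists of the constant maps. In the \emph{correlated case}, it consists of the maps that replace one policy by another and fix the rest.

\begin{definition}[Equilibrium and feasibility]\label{def:equilibrium}
A distribution $\mu$ on $\cP$ is an \emph{equilibrium} if $\E_\mu g_d\leq0$ for all $d\in\cD$. It is \emph{feasible on average} if $\E_\mu C\leq\varepsilon$, and \emph{feasible on its support} if $C(\pi)\leq\varepsilon$ whenever $\mu(\pi)>0$.
\end{definition}

The two cases give coarse correlated equilibrium~\citep{moulin1978} and correlated equilibrium~\citep{aumann1974}. When $\mu$ is the empirical distribution of a policy sequence, $\E_\mu g_d$ is average regret, and feasibility on the support means that every epoch meets the budget. We treat both cases together by setting
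\begin{equation}\label{eq:constants}
(\kappa,\chi)=
\begin{cases}
(n,\ 2n-1)&\text{in the coarse case},\\
\bigl(nA(1+\ln A),\ 2nA(1+\ln A)\bigr)&\text{in the correlated case}.
\end{cases}
\end{equation}

\section{Moratorium Policy Sequences and Guarantees}\label{sec:method}

Nonnegative weights $(w_d)_{d\in\cD}$ define operators on functions $f:\cP\to\mathbb R$:
\begin{equation}\label{eq:generator}
Q_if(\pi)=\sum_{d\in\cD_i}w_d\,[f(d\pi)-f(\pi)],\qquad Q=\sum_iQ_i.
\end{equation}
The operator $Q$ generates the Markov chain in which deviation $d$ is applied at rate $w_d$. The classical existence proof uses a stationary law of this chain, which may put all its mass on infeasible profiles. Algorithm~\ref{alg:moratorium} starts the chain at the anchor and interrupts it with moratoria.

The algorithm has two modes. In the \emph{shielded} mode it can test whether a profile is feasible, and its set of moves is $\cE=\cD$. In the \emph{unshielded} mode it has no such test. Then $\cE=\cD\cup\{0\}$, where the regulator's move $0$ sends every profile to $\pi^\dagger$ and has gain $g_0(\pi)=\lambda(C(\pi)-\varepsilon)$. Put $N=|\cE|$.

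\begin{algorithm}[t]
\caption{Regret learning with moratoria}\label{alg:moratorium}
\small
\begin{algorithmic}[1]
\Require anchor $\pi^\dagger$, price $\lambda$, number of epochs $M$, feedback bound $U\geq R+\lambda$, mode
\State $\eta\gets U^{-1}\sqrt{2\ln N/M}$; $L\gets\lceil\sqrt M\rceil$
\For{$k=0,\ldots,M-1$}
 \State Let $w^k$ be the distribution on $\cE$ with $w^k_d\propto\exp\bigl(\eta\sum_{j<k}\widehat g^{\,j}_d\bigr)$
 \State $\pi\gets\pi^\dagger$; draw $\tau$ uniformly from $\{0,\ldots,L-1\}$
 \For{$\tau$ steps}\Comment{tentative profiles are not executed}
  \State Draw $d\sim w^k$; $\pi\gets d\pi$
  \State \textbf{if} shielded and $C(\pi)>\varepsilon$ \textbf{then} $\pi\gets\pi^\dagger$
 \EndFor
 \State Execute $\pi^k\gets\pi$ and obtain estimates $\widehat g^{\,k}_d$ of $g_d(\pi^k)$ for $d\in\cE$
\EndFor
\State \Return $(\pi^0,\ldots,\pi^{M-1})$
\end{algorithmic}
\end{algorithm}

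\begin{proposition}[Bounded corrector]\label{prop:corrector}
For all weights $w\geq0$ and every $\alpha\geq0$, there is $\Psi:\cP\to\mathbb R$ with
\[
(\alpha-Q)\Psi=\sum_iQ_iJ_i,\qquad|\Psi|\leq\kappa R.
\]
If $\alpha=0$, then also $\max\Psi-\min\Psi\leq\chi R$. For every common charge $\Phi$, the function $F=\Phi+\Psi$ satisfies
\begin{equation}\label{eq:identity}
\sum_{d\in\cD}w_dg_d=\alpha\Psi-QF.
\end{equation}
\end{proposition}
\noindent Appendix~\ref{app:corrector} contains the proof.

For $\alpha=0$, identity~\eqref{eq:identity} says that the weighted gains are those of a game in which all agents minimize $F$. The function $F$ changes with the weights, but it stays uniformly close to the charge. In the correlated case this rests on a fact about Markov chains (Lemma~\ref{lem:length}): the law of a time-homogeneous chain on $A$ states travels a total variation distance of at most $A(1+\ln A)$ over all time, whatever its rates.

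\begin{theorem}[Equilibria near the minimum charge]\label{thm:price}
For every common charge $\Phi$:
\begin{enumerate}
\item[(a)] some equilibrium is supported on $\{\pi:\Phi(\pi)\leq\min\Phi+\chi R\}$;
\item[(b)] some equilibrium $\mu$ satisfies $\E_\mu\Phi\leq\min\Phi+\kappa R$.
\end{enumerate}
Consequently, under~\eqref{eq:anchor}, every price $\lambda\geq\chi R/\sigma$ admits an equilibrium feasible on its support, and every price $\lambda\geq\kappa R/\sigma$ admits an equilibrium feasible on average.
\end{theorem}
\noindent Appendix~\ref{app:price} contains the proof.

Theorem~\ref{thm:price} is the main result. It applies to any game in which each unilateral payoff change differs by at most $\delta$ from the change in a potential $-\Phi$. Indeed, subtracting from $u_i+\Phi$ its minimum over $\pi_i$ changes no gain and leaves a function with values in $[0,\delta]$, so we may take $R=\delta$.

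The coarse constants do not involve $A$. They therefore also hold for compact metric policy classes with continuous $J_i$ and $\Phi$. To see this, apply the theorem to increasing finite subclasses that contain a minimizer of $\Phi$ and have dense union, and take a weak limit.

A price above the threshold may leave part of the budget unused. The next statement selects a price that is positive only when the budget binds, and it allows any number of budgets.

\begin{corollary}[Bounded common multipliers]\label{cor:multiplier}
Let $C:\cP\to[0,1]^m$ and $\varepsilon\in\mathbb R^m$, and suppose that~\eqref{eq:anchor} holds in each coordinate. There are $\ell\in\mathbb R_+^m$ and an equilibrium $\mu$ for the charge $\ell\cdot C$ such that
\[
\E_\mu C\leq\varepsilon,\qquad\ell\cdot(\E_\mu C-\varepsilon)=0,\qquad\|\ell\|_1\leq\kappa R/\sigma.
\]
\end{corollary}
\noindent Appendix~\ref{app:price} contains the proof.

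This is the counterpart for games of Slater's multiplier bound. At such a pair, no deviation that meets the budgets on average can increase an agent's unpriced reward. We now return to one budget and show that learning requires no higher price than existence does.

\begin{theorem}[Learning at the threshold price]\label{thm:learning}
Assume~\eqref{eq:anchor}. Suppose that $|\widehat g^{\,k}_d|\leq U$, and that $\widehat g^{\,k}_d$ has mean $g_d(\pi^k)$ conditionally on $\pi^k$ and the earlier epochs. Let $\lambda\geq\chi R/\sigma$ in the shielded mode and $\lambda\geq\kappa R/\sigma$ in the unshielded mode. For $\beta\in(0,1)$, with probability at least $1-\beta$, Algorithm~\ref{alg:moratorium} satisfies
\begin{equation}\label{eq:regret}
\max_{d\in\cD}\frac1M\sum_{k<M}g_d(\pi^k)\leq\delta_M:=\frac{U}{\sqrt M}\left(2+3\sqrt{2\ln\frac{N+1}{\beta}}\right).
\end{equation}
In the shielded mode, $C(\pi^k)\leq\varepsilon$ for every $k$ on every run. In the unshielded mode, $M^{-1}\sum_{k<M}C(\pi^k)\leq\varepsilon+\delta_M/\lambda$ on the same event as~\eqref{eq:regret}.
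\end{theorem}
\noindent Appendix~\ref{app:learning} contains the proof.

Feasibility in the shielded mode holds by construction. The substance is that regret vanishes against \emph{all} deviations, including those the shield rejects. The price alone therefore sustains the learned behavior, up to $\delta_M$. No equilibrium oracle is used. An epoch takes at most $\sqrt M$ tentative moves and updates $N\leq nA^2$ weights. With exact gains one may take $U=R+\lambda$. Appendix~\ref{app:learning} also shows how to form the estimates from observed episodes, without executing a rejected profile.

The preceding results concern repeated episodes, whereas a real stock is not reset. Consider an infinite-horizon Markov game with countably many states, at most $A$ actions per agent, rewards $r_i(s,a)\in[0,\bar r]$, and discount $\gamma\in(0,1)$. Let the \emph{damage} $c(s)\in[0,1]$ be nondecreasing along every possible transition, and put $c_\infty=\lim_tc(s_t)$. By augmenting the state, $c_\infty$ can be the indicator that collapse ever occurs, the worst depletion ever reached, or the depletion at a fixed date. Agent $i$ maximizes
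\[
\E\Bigl[\sum_{t\geq0}\gamma^tr_i(s_t,a_t)-\lambda c_\infty\Bigr].
\]
Let $C^\star(s)$ be the infimum of $\E c_\infty$ from state $s$ over all joint policies.

A \emph{Markov rule} draws a recommended joint action afresh from $\mu_t(\cdot\mid s_t)$ at each time. It is a \emph{perfect equilibrium} if no agent gains from a history-dependent deviation starting at any time and state. The deviator sees its own current recommendation in the correlated case and does not see it in the coarse case.

\begin{theorem}[Preservation without resets]\label{thm:dynamic}
Put $\Lambda=\chi\bar r/(1-\gamma)^2$. For every $\lambda>0$, some Markov rule is a perfect equilibrium and satisfies, from every initial state $s_0$,
\[
\E c_\infty\leq C^\star(s_0)+\Lambda/\lambda.
\]
If transitions are deterministic, every path generated by this rule satisfies $c_\infty\leq C^\star(s_0)+2\Lambda/\lambda$.
\end{theorem}
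\noindent Appendix~\ref{app:dynamic} contains the proof.

Thus self-interested agents can come within $\Lambda/\lambda$ of the least collapse probability available to a team. No recurrence assumption is needed, and the bound does not depend on the number of states.

For the fishery, let the stock $B_t$ start at the carrying capacity $K$, and let $q$ be the catchability. Take any finite effort grid containing zero, and let $c=1-\min_{u\leq t}B_u/K$. The reachable states are countable, $C^\star(s_0)=0$, and $\bar r=qK$. Any price
\[
\lambda\geq\frac{2(2n-1)qK}{(1-\gamma)^2\varepsilon}
\]
then admits a perfect coarse equilibrium with $B_t\geq(1-\varepsilon)K$ at all times and on every path.

\section{Sharpness}\label{sec:sharpness}

\subsection{The price must grow with the population}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $n\geq2$, $A\geq2$ and $\zeta>0$.
\begin{enumerate}
\item[(a)] There is a game with three policies per agent in which the support of every coarse correlated equilibrium contains a profile with $\Phi\geq\min\Phi+(2n-1)R-\zeta$.
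\item[(b)] There is a game with $A$ policies per agent whose only correlated equilibrium is a single profile with $\Phi\geq\min\Phi+n(A-1)R-\zeta$. For $A=2$ it is also the only coarse correlated equilibrium.
\end{enumerate}
\end{theorem}
\noindent Appendix~\ref{app:lower} contains the proof.

These examples are priced commons. Shift $\Phi$ so that its minimum is zero, take $\lambda\geq\max\Phi$, and put $C=\Phi/\lambda$. A minimizer is an anchor with $\sigma=\varepsilon$. Hence the coarse conditions $\lambda\sigma\geq(2n-1)R$ and $\lambda\sigma\geq nR$ cannot be weakened. The correlated conditions are optimal up to a factor $O(\log A)$.

\subsection{No price suffices for Nash equilibrium}

\begin{proposition}[Failure of every Nash selection]\label{prop:nash}
There is a two-agent game with three policies per agent, $R=1$ and $\min C=0$, such that at every price $\lambda\geq0$ the mixed Nash equilibrium is unique and has expected depletion $1/3$.
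\end{proposition}
\noindent Appendix~\ref{app:lower} contains the proof, which uses a variant of the game of \citet{shapley1964}.

In the example of \citet{tupayachi2026}, a feasible Nash equilibrium exists at high prices, and the oracle is free to ignore it. Proposition~\ref{prop:nash} shows that better selection cannot repair the method in general. For $\varepsilon<1/3$, every sequence of exact Nash equilibria of these priced games violates the budget, under any rule for updating prices.

\subsection{Scope and limits}

The theorems produce good equilibria but do not remove bad ones. Theorem~\ref{thm:learning} assumes that agents follow the protocol and share its random draws. Its regret compares with one deviation used across all epochs. This is weaker than the epoch-by-epoch test of \citet{tupayachi2026}, and Proposition~\ref{prop:nash} explains why some relaxation is needed.

The prices are worst-case values, and a particular fishery may need far less. We make no claim about total harvest. Theorem~\ref{thm:dynamic} is an existence result, and it uses the fact that the charge is undiscounted. We do not claim that its constant is optimal.

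\section{Conclusion}

Joint feasibility is enough for a bounded shared price to support preservation by self-interested agents, provided that their behavior may be correlated. For coarse correlated equilibrium, self-interest multiplies the worst-case price by exactly $n$ for an average budget and by exactly $2n-1$ for a budget met in every epoch. Regret learning with moratoria works at these prices. We leave open whether the logarithm in the correlated case can be removed.

\paragraph{Reproducibility statement.} The paper reports no experiments. The appendices prove all numbered results from the standard facts listed in Appendix~\ref{app:tools}.

\paragraph{AI-use statement.} The arguments and text were produced by an AI system. The proofs have not been machine-checked.

\clearpage
\appendix

\section{Complete proofs of the guarantees}\label{app:proofs}

\subsection{A path-length lemma}\label{app:length}

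\begin{lemma}[Length of a Markov flow]\label{lem:length}
Let $x(t)$ be the law at time $t$ of a time-homogeneous continuous-time Markov chain on at most $A$ states, started at a given state. Then
\[
\frac12\int_0^\infty\|\dot x(t)\|_1\,dt\leq A(1+\ln A).
\]
\end{lemma}

\begin{proof}
We first treat finite chains in which an absorbing state is reachable from every state. Let $G$ be the generator, $p_t=e^{tG}$, and $T$ the set of nonabsorbing states. Put $m=|T|$, $h_m=\sum_{j=1}^m1/j$, and
\[
\mathcal L_a=\frac12\sum_z\int_0^\infty|\dot p_t(a,z)|\,dt,
\]
where $z$ ranges over all states. These numbers are finite because $\dot p_t$ decays exponentially. They vanish outside $T$ and are positive on $T$. We prove $\mathcal L_a\leq mh_m$ by induction on $m$. The case $m=0$ is trivial.

\emph{Step 1: a weighted bound.} This step is an analytic version of the return-time formula of \citet{kac1947}, applied to the meetings of two independent copies of the chain. By the Perron--Frobenius theorem, there are a probability vector $\nu$ supported on $T$ and a real $\theta$ with $(\nu G)_e=-\theta\nu_e$ for $e\in T$. The entries of $\nu G$ sum to zero, so $\theta=\sum_{e\notin T}(\nu G)_e\geq0$. We claim that
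\begin{equation}\label{eq:kac}
\sum_{a\in T}\nu_a^2\mathcal L_a\leq1.
\end{equation}

Fix $z\in T$ and put $y_a(t)=p_t(a,z)$. Then $\dot y=Gy$, $y\geq0$, and $y$ vanishes outside $T$. Define
\[
Y_{ab}=\max\{y_a,y_b\},\qquad
X_{ab}=\sum_eG_{ae}Y_{eb}+\sum_eG_{be}Y_{ae},\qquad
W=\sum_{a,b\in T}\nu_a\nu_bY_{ab}.
\]
Each $Y_{ab}$ is Lipschitz in time. Consider a time $t>0$ at which all of them are differentiable. If $y_a\geq y_b$, the nonnegative function $Y_{ab}-y_a$ vanishes at $t$, so $\dot Y_{ab}=\dot y_a$. Moreover,
\[
X_{ab}=\sum_{e\neq a}G_{ae}(Y_{eb}-y_a)+\sum_{e\neq b}G_{be}(Y_{ae}-y_a)\geq\sum_{e\neq a}G_{ae}(y_e-y_a)=\dot y_a.
\]
By symmetry, $X_{ab}\geq\dot Y_{ab}$ for all $a,b$. On the diagonal we have the stronger inequality
\[
X_{aa}=2\sum_{e\neq a}G_{ae}[y_e-y_a]_+\geq2[\dot y_a]_+=\dot Y_{aa}+|\dot y_a|.
\]
Sum with weights $\nu_a\nu_b$. Since $Y_{eb}=y_b$ for $e\notin T$, we obtain
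\[
\dot W+\sum_{a\in T}\nu_a^2|\dot y_a|
\leq2\sum_{b\in T}\nu_b\sum_e(\nu G)_eY_{eb}
=2\theta\Bigl(\sum_{b\in T}\nu_by_b-W\Bigr)\leq0.
\]
Now $W\geq0$ and $W(0)=2\nu_z-\nu_z^2$. Integrating over time and summing over $z\in T$ gives
\[
\sum_{a\in T}\nu_a^2\sum_{z\in T}\int_0^\infty|\dot p_t(a,z)|\,dt\leq2-\sum_{z\in T}\nu_z^2.
\]
For $a\in T$, the functions $p_t(a,z)$ with $z\notin T$ are nondecreasing, and their total increase is one. The inner sum is therefore $2\mathcal L_a-1$, and~\eqref{eq:kac} follows.

\emph{Step 2: a set of states with short flows.} By~\eqref{eq:kac} and the Cauchy--Schwarz inequality,
\[
1=\Bigl(\sum_{a\in T}\nu_a\Bigr)^2\leq\Bigl(\sum_{a\in T}\nu_a^2\mathcal L_a\Bigr)\Bigl(\sum_{a\in T}\frac1{\mathcal L_a}\Bigr)\leq\sum_{a\in T}\frac1{\mathcal L_a}.
\]
If the $j$th smallest of these lengths exceeded $jh_m$ for every $j$, the last sum would be less than one. Hence there is a set $Z\subseteq T$ of some size $j\geq1$ such that $\mathcal L_b\leq jh_m$ for all $b\in Z$.

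\emph{Step 3: induction.} Make the states in $Z$ absorbing. Write $p'_t$ and $\mathcal L'_a$ for the transition function and lengths of the new chain. For $a\in T\setminus Z$, decomposition at the first visit to $Z$ gives
\[
p_t(a,z)=p'_t(a,z)\mathbf1\{z\notin Z\}+\sum_{b\in Z}\int_0^t\dot p'_s(a,b)\,p_{t-s}(b,z)\,ds.
\]
Differentiate, using $p_0(b,z)=\mathbf1\{b=z\}$:
\[
\dot p_t(a,z)=\dot p'_t(a,z)+\sum_{b\in Z}\int_0^t\dot p'_s(a,b)\,\dot p_{t-s}(b,z)\,ds.
\]
The entrance densities $\dot p'_s(a,b)$, $b\in Z$, are nonnegative and have total mass at most one. Thus
\[
\mathcal L_a\leq\mathcal L'_a+\max_{b\in Z}\mathcal L_b\leq(m-j)h_{m-j}+jh_m\leq mh_m.
\]
For $a\in Z$ the same bound follows from Step 2. This completes the induction.

Finally, take an arbitrary chain on at most $A$ states. Add an absorbing state, entered from every other state at rate $\xi>0$. On the original states the new law is $e^{-\xi t}x(t)$, so
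\[
\frac12\int_0^\infty e^{-\xi t}\|\dot x(t)-\xi x(t)\|_1\,dt\leq Ah_A\leq A(1+\ln A).
\]
Let $\xi\downarrow0$ and apply Fatou's lemma.
\end{proof}

\subsection{Full proof of Proposition~\ref{prop:corrector}}\label{app:corrector}

\begin{proof}
The generator $Q_i$ changes only coordinate $i$, at rates that depend only on that coordinate. Under $Q$ the coordinates are therefore independent Markov chains. Start at $\pi$, and let $x_i(t)$ be the law of coordinate $i$. Extending $J_i$ multilinearly, we have
\[
f_t(\pi):=\Bigl(e^{tQ}\sum_iQ_iJ_i\Bigr)(\pi)=\sum_iJ_i\bigl(\dot x_i(t),x_{-i}(t)\bigr).
\]
The entries of $\dot x_i$ sum to zero and $J_i$ takes values in $[0,R]$. Hence the $i$th term has absolute value at most $\frac R2\|\dot x_i(t)\|_1$.

In the correlated case, Lemma~\ref{lem:length} gives $\int_0^\infty|f_t(\pi)|\,dt\leq\kappa R$. In the coarse case, let $\rho_i=\sum_{d\in\cD_i}w_d$. Let $z_i$ be the distribution on $\cP_i$ proportional to the weights of the constant maps, chosen arbitrarily if $\rho_i=0$. Then
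\[
x_i(t)=e^{-\rho_it}\delta_{\pi_i}+(1-e^{-\rho_it})z_i,
\]
so $\frac12\int_0^\infty\|\dot x_i\|_1\,dt\leq1$. Again $\int_0^\infty|f_t(\pi)|\,dt\leq\kappa R$.

Define $\Psi=\int_0^\infty e^{-\alpha t}f_t\,dt$, so that $|\Psi|\leq\kappa R$. Since $\dot f_t=Qf_t$,
\[
(\alpha-Q)\int_0^se^{-\alpha t}f_t\,dt=f_0-e^{-\alpha s}f_s.
\]
The left side converges as $s\to\infty$. Thus $e^{-\alpha s}f_s$ has a limit, which is zero by integrability. This proves $(\alpha-Q)\Psi=f_0=\sum_iQ_iJ_i$. Identity~\eqref{eq:identity} follows from
\[
\sum_{d\in\cD}w_dg_d=\sum_iQ_i(J_i-\Phi)=(\alpha-Q)\Psi-Q\Phi.
\]

It remains to bound $\max\Psi-\min\Psi$ when $\alpha=0$. In the correlated case $\chi=2\kappa$, so the bound is immediate. In the coarse case,
\begin{equation}\label{eq:coarse-corrector}
\Psi(\pi)=\sum_i\int_0^\infty\rho_ie^{-\rho_it}\bigl[J_i(z_i,x_{-i}(t))-J_i(\pi_i,x_{-i}(t))\bigr]dt.
\end{equation}
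If some $\rho_i$ is zero, then $|\Psi|\leq(n-1)R$, which suffices. Otherwise let $x'$ be the flow from a second profile $\pi'$, and put $b_i(t)=\prod_{j\neq i}(1-e^{-\rho_jt})$. Both $x_{-i}(t)$ and $x'_{-i}(t)$ dominate the measure $b_i(t)\bigotimes_{j\neq i}z_j$. Consequently
\[
J_i(z_i,x_{-i})-J_i(z_i,x'_{-i})\leq(1-b_i)R,\qquad
J_i(\pi_i',x'_{-i})-J_i(\pi_i,x_{-i})\leq R.
\]
The sum $\sum_i\rho_ie^{-\rho_it}b_i(t)$ is the derivative of $\prod_j(1-e^{-\rho_jt})$, so it integrates to one. Therefore
\[
\Psi(\pi)-\Psi(\pi')\leq R\sum_i\int_0^\infty\rho_ie^{-\rho_it}(2-b_i(t))\,dt=(2n-1)R.\qedhere
\]
\end{proof}

\subsection{Full proofs of Theorem~\ref{thm:price} and Corollary~\ref{cor:multiplier}}\label{app:price}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Let $\pi^\circ$ minimize $\Phi$.

(a) Put $S=\{\pi:\Phi(\pi)\leq\min\Phi+\chi R\}$. Fix a probability vector $w$ on $\cD$, and apply Proposition~\ref{prop:corrector} with $\alpha=0$. Let $\pi$ minimize $F$ over all of $\cP$. Then $QF(\pi)\geq0$, so~\eqref{eq:identity} gives $\sum_dw_dg_d(\pi)\leq0$. Also $F(\pi)\leq F(\pi^\circ)$, which gives
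\[
\Phi(\pi)\leq\Phi(\pi^\circ)+\Psi(\pi^\circ)-\Psi(\pi)\leq\min\Phi+\chi R.
\]
Thus $\pi\in S$. Since $w$ was arbitrary, the minimax theorem yields
\[
\min_{\mu\in\Delta(S)}\max_{d\in\cD}\E_\mu g_d=\max_{w\in\Delta(\cD)}\min_{\pi\in S}\sum_dw_dg_d(\pi)\leq0.
\]

(b) Add to the family of gains the function $g_*=\Phi-\min\Phi-\kappa R$. Fix a probability vector $w$ on $\cD\cup\{*\}$, and apply Proposition~\ref{prop:corrector} with $\alpha=w_*$. By~\eqref{eq:identity},
\[
\sum_{d\in\cD}w_dg_d+w_*g_*=-QF+\alpha(F-\min\Phi-\kappa R).
\]
At a minimizer of $F$ we have $QF\geq0$ and $F\leq F(\pi^\circ)\leq\min\Phi+\kappa R$. The displayed expression is therefore nonpositive there. The minimax theorem gives a distribution $\mu$ with $\E_\mu g_d\leq0$ for all $d\in\cD\cup\{*\}$.

For the final assertion, take $\Phi=\lambda C$ and use $\min\Phi\leq\lambda(\varepsilon-\sigma)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:multiplier}]
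Fix $b>\kappa R/\sigma$, and let $\mathcal B=\{\ell\in\mathbb R_+^m:\|\ell\|_1\leq b\}$. Write $v(\mu)=\E_\mu C-\varepsilon$. For $\ell\in\mathcal B$, let $\mathcal M(\ell)$ be the set of equilibria $\mu$ for the charge $\ell\cdot C$ that satisfy
\[
\ell\cdot v(\mu)\leq\kappa R-\sigma\|\ell\|_1.
\]
This set is nonempty by Theorem~\ref{thm:price}(b). It is convex, and the correspondence has a closed graph. Apply Kakutani's theorem to
\[
(\mu,\ell)\mapsto\mathcal M(\ell)\times\operatorname*{arg\,max}_{\ell'\in\mathcal B}\ell'\cdot v(\mu).
\]
At a fixed point, $0\leq\ell\cdot v(\mu)\leq\kappa R-\sigma\|\ell\|_1$, so $\|\ell\|_1\leq\kappa R/\sigma<b$. If $v(\mu)$ had a positive coordinate, every maximizer would have norm $b$. Hence $v(\mu)\leq0$, and then $\ell\cdot v(\mu)=0$.
\end{proof}

\subsection{Full proof of Theorem~\ref{thm:learning}}\label{app:learning}

\begin{proof}
Condition on the epochs before $k$, and write $w=w^k$. Let $P$ be the transition kernel of one step of the inner loop, including the moratorium. We show that some function $F$ satisfies
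\begin{equation}\label{eq:drift}
\sum_{d\in\cE}w_dg_d\leq F-PF,\qquad F(\pi^\dagger)-\min F\leq2\lambda.
\end{equation}

In the shielded mode, take $F=\lambda C+\Psi$ from Proposition~\ref{prop:corrector} with $\alpha=0$. The weights sum to one, so~\eqref{eq:identity} reads
\[
\sum_dw_dg_d(\pi)=F(\pi)-\sum_dw_dF(d\pi).
\]
A rejected profile $\pi'$ has $C(\pi')\geq\varepsilon$. Hence $F(\pi')-F(\pi^\dagger)\geq\lambda\sigma-\chi R\geq0$. A moratorium therefore never increases $F$, and $PF(\pi)\leq\sum_dw_dF(d\pi)$. This proves the first inequality in~\eqref{eq:drift}. For the second, $F(\pi^\dagger)-\min F\leq\lambda(\varepsilon-\sigma)+\chi R\leq\lambda$.

In the unshielded mode, take $\alpha=w_0$. Then $F(\pi^\dagger)\leq\lambda(\varepsilon-\sigma)+\kappa R\leq\lambda\varepsilon$, so
\[
\sum_{d\in\cE}w_dg_d=-QF+\alpha(F-\lambda\varepsilon)\leq-QF+\alpha\bigl(F-F(\pi^\dagger)\bigr)=F-PF.
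\]
Also $\min F\geq-\kappa R\geq-\lambda$, since $\sigma\leq\varepsilon\leq1$. This proves~\eqref{eq:drift} in both modes.

The conditional law of $\pi^k$ is $L^{-1}\sum_{l<L}\delta_{\pi^\dagger}P^l$. Averaging~\eqref{eq:drift} under this law gives a telescoping sum. By conditional unbiasedness,
\begin{equation}\label{eq:mean-gain}
\E\bigl[\langle w^k,\widehat g^{\,k}\rangle\bigm|\text{earlier epochs}\bigr]
\leq\frac{F(\pi^\dagger)-P^LF(\pi^\dagger)}L\leq\frac{2U}{\sqrt M}.
\end{equation}

Put $z=U\sqrt{2M\ln((N+1)/\beta)}$. Apply Lemma~\ref{lem:azuma} once to $\langle w^k,\widehat g^{\,k}\rangle$, using~\eqref{eq:mean-gain}. Apply it also to each $-\widehat g^{\,k}_d$, conditioning on $\pi^k$ as well as the earlier epochs. By a union bound, with probability at least $1-\beta$,
\[
\sum_k\langle w^k,\widehat g^{\,k}\rangle\leq2U\sqrt M+z,\qquad
\sum_kg_d(\pi^k)\leq\sum_k\widehat g^{\,k}_d+z\quad\text{for all }d\in\cE.
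\]
Lemma~\ref{lem:hedge} gives $\sum_k\widehat g^{\,k}_d\leq\sum_k\langle w^k,\widehat g^{\,k}\rangle+z$ on every run. Together these inequalities give $\sum_kg_d(\pi^k)\leq M\delta_M$ for all $d\in\cE$. For $d\in\cD$ this is~\eqref{eq:regret}. For $d=0$ it is the unshielded feasibility bound. In the shielded mode, the inner loop starts at a feasible profile and ends each step at one.
\end{proof}

\paragraph{Estimates from observed episodes.} Suppose that an episode returns unbiased observations of $J_i$ in $[0,R]$ and of $C$ in $[0,1]$. The observed cost at $\pi^k$ gives an estimate of $g_0(\pi^k)$. For the other gains, run a test with probability $\xi\in(0,1]$: draw $d\in\cD$ uniformly and execute $d\pi^k$ in one extra episode. Set $\widehat g^{\,k}_d$ equal to $|\cD|/\xi$ times the deviator's observed payoff difference, and give all untested deviations the estimate zero. The hypotheses of Theorem~\ref{thm:learning} then hold with $U=N(R+\lambda)/\xi$.

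In the shielded mode, a rejected test profile need not be executed. Use $R-\lambda\varepsilon$ as its payoff. This amounts to setting $J_i=R$ and $C=\varepsilon$ on the rejected profiles while keeping the shield unchanged. The proof above applies, because it uses only $C\geq\varepsilon$ on those profiles. The substituted payoff is at least the true one, so~\eqref{eq:regret} also holds for the true gains. With $\xi=M^{-1/4}$, both $\delta_M$ and the expected fraction of test episodes are $O(M^{-1/4})$.

\subsection{Full proof of Theorem~\ref{thm:dynamic}}\label{app:dynamic}

\begin{proof}
Write $pf(s,a)$ for the expectation of $f$ at the next state. Put
\[
e_t=\frac{\chi\bar r\gamma^t}{\lambda(1-\gamma)},\qquad b_t=\sum_{u\geq t}e_u=\frac{\gamma^t\Lambda}{\lambda}.
\]
The definition of $C^\star$ gives $c\leq C^\star$ and $\min_apC^\star(s,a)\leq C^\star(s)$. Conditioning on the history also gives, for any joint behavior and any time $T$,
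\begin{equation}\label{eq:team-lower}
\E C^\star(s_T)\leq\E c_\infty.
\end{equation}

We first construct rules for a finite horizon $H$. Set $V_{i,H}=0$ and $v_H=c$. For $t<H$ and each state $s$, consider the stage game with
\[
J_i(a)=\gamma^tr_i(s,a)+pV_{i,t+1}(s,a),\qquad\Phi(a)=\lambda\,pv_{t+1}(s,a).
\]
By backward induction, its rewards lie in $[0,\gamma^t\bar r/(1-\gamma)]$. The charge is common, because all agents face the same continuation damage. Theorem~\ref{thm:price}(a) supplies a stage equilibrium $\mu_t(\cdot\mid s)$ such that
\begin{equation}\label{eq:stage-support}
\mu_t(a\mid s)>0\quad\Longrightarrow\quad pv_{t+1}(s,a)\leq\min_{a'}pv_{t+1}(s,a')+e_t.
\end{equation}
Define $V_{i,t}(s)=\sum_a\mu_t(a\mid s)J_i(a)$ and $v_t(s)=\sum_a\mu_t(a\mid s)pv_{t+1}(s,a)$. Backward induction, using~\eqref{eq:stage-support} and the monotonicity of $c$, gives
\begin{equation}\label{eq:sandwich}
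c\leq v_t\leq C^\star+b_t.
\end{equation}

Now let $H\to\infty$. There are countably many pairs $(t,s)$, so along a subsequence all the bounded quantities $\mu_t(\cdot\mid s)$, $V_{i,t}(s)$ and $v_t(s)$ converge. We keep the same symbols for their limits. By dominated convergence, the limits satisfy the two recursions, the stage equilibrium inequalities, and~\eqref{eq:sandwich}. They satisfy~\eqref{eq:stage-support} because an action with positive limiting probability has positive probability for all large $H$ in the subsequence.

We next identify these limits with the values of the rule $\mu$. Since $V_{i,T}\to0$ uniformly, $V_{i,t}(s)$ is the expected discounted reward from $(t,s)$ onward. For the damage, start $\mu$ at $(t,s)$. The recursion gives $v_t(s)=\E v_T(s_T)$ for all $T\geq t$. By~\eqref{eq:sandwich} and~\eqref{eq:team-lower},
\[
\E c(s_T)\leq v_t(s)\leq\E c_\infty+b_T.
\]
Letting $T\to\infty$ shows that $v_t(s)=\E c_\infty$. The expected-damage bound is now~\eqref{eq:sandwich} at $t=0$.

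To verify equilibrium, let agent $i$ deviate arbitrarily from $(t,s)$. Conditionally on the past, its choice at each time is a mixture of constant actions in the coarse case, and a mixture of functions of its recommendation in the correlated case. The gain of such a function is a sum of gains of single replacements. The stage equilibrium inequalities therefore apply at every time. Iterating them gives
\begin{align*}
V_{i,t}(s)-\lambda v_t(s)
&\geq\E\Bigl[\sum_{u=t}^{T-1}\gamma^ur_i(s_u,a_u)+V_{i,T}(s_T)-\lambda v_T(s_T)\Bigr]\\
&\geq\E\Bigl[\sum_{u=t}^{T-1}\gamma^ur_i(s_u,a_u)-\lambda c_\infty\Bigr]-\lambda b_T,
\end{align*}
where the expectations are under the deviation. The second line uses $V_{i,T}\geq0$, \eqref{eq:sandwich} and~\eqref{eq:team-lower}. Letting $T\to\infty$ shows that the deviation does not gain.

Finally, suppose that transitions are deterministic. Along any path generated by $\mu$, condition~\eqref{eq:stage-support} gives
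\[
v_{t+1}(s_{t+1})\leq\min_{a'}pv_{t+1}(s_t,a')+e_t\leq v_t(s_t)+e_t.
\]
Hence $c(s_t)\leq v_t(s_t)\leq v_0(s_0)+b_0\leq C^\star(s_0)+2\Lambda/\lambda$ for all $t$.
\end{proof}

\section{Games that force high prices}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $\cP_i=\{+,0,-\}$. Put $J_i(\pi)=R$ if $\pi_i=-$, or if $\pi_i=0$ and some other agent plays $+$. Put $J_i(\pi)=0$ otherwise. Let $\pi^+$ and $\pi^-$ be the profiles in which everyone plays $+$ and $-$, respectively.

Choose coarse weights with $\rho_i=1$ and a common target distribution $z_i=z$, and define $\Psi$ by~\eqref{eq:coarse-corrector}. When $z$ is the point mass at $0$,
\[
\Psi(\pi^+)=nR\int_0^\infty e^{-t}\bigl[1-(1-e^{-t})^{n-1}\bigr]dt=(n-1)R,\qquad\Psi(\pi^-)=-nR.
\]
Formula~\eqref{eq:coarse-corrector} is continuous in $z$. We may therefore fix $z$ with full support such that $\Psi(\pi^+)-\Psi(\pi^-)\geq(2n-1)R-\zeta/2$.

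The chain generated by $Q$ is now irreducible. Let $T(\pi)$ be its expected hitting time of $\pi^-$ from $\pi$, so that $QT=-1$ away from $\pi^-$. Choose $\xi>0$ with $\xi T(\pi^+)\leq\zeta/2$, and define the charge
\[
\Phi=-\Psi+\xi T.
\]
By~\eqref{eq:identity}, $\sum_dw_dg_d(\pi)=\xi>0$ for every $\pi\neq\pi^-$. An equilibrium has $\E_\mu\sum_dw_dg_d\leq0$, so its support contains $\pi^-$. Finally,
\[
\Phi(\pi^-)-\min\Phi\geq\Phi(\pi^-)-\Phi(\pi^+)=\Psi(\pi^+)-\Psi(\pi^-)-\xi T(\pi^+)\geq(2n-1)R-\zeta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
The example is a race in which agents raise their effort in turn. Let $\cP_i=\{0,\ldots,A-1\}$. For $0\leq l\leq A-2$ and $1\leq i\leq n$, say that move number $ln+i$ belongs to agent $i$, and that it is \emph{completed} at $\pi$ if $\pi_i>l$. The number of completed moves is $S(\pi)=\sum_i\pi_i$. Let $f(\pi)$ be the number of the first uncompleted move. At the top profile $(A-1,\ldots,A-1)$, put $f=n(A-1)+1$, a number that belongs to no agent.

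Set $J_i(\pi)=0$ if move $f(\pi)$ belongs to $i$, and $J_i(\pi)=R$ otherwise. For $0<\theta<R$, define
\[
\Phi=\theta S+R(S-f+1).
\]
Then $\Phi\geq0$, with equality at the zero profile. At the top profile $\Phi=\theta n(A-1)$.

Suppose that $f(\pi)=ln+i\leq n(A-1)$. Then $\pi_i=l$ and $J_i(\pi)=0$. Let agent $i$ switch to $l+1$, which increases $S$ by one and $f$ by at least one. If $f$ increases by exactly one, its new value does not belong to $i$, because $n\geq2$. The reward then rises by $R$ and the charge by $\theta$. If $f$ increases by more, the reward does not fall and the charge falls by at least $R-\theta$. In both cases the gain is at least $R-\theta>0$.

Let $\mu$ be a correlated equilibrium, and suppose that the least value of $f$ on its support is $ln+i\leq n(A-1)$. Some support profile has $\pi_i=l$. At every such profile, move $ln+i$ is uncompleted, so $f=ln+i$ by minimality. Replacing $l$ by $l+1$ is therefore strictly profitable for $i$, a contradiction. Thus $\mu$ is the point mass at the top profile. Taking $\theta$ close to $R$ proves the bound. For $A=2$, the coarse and correlated deviation sets coincide.
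\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nash}]
Let $\cP_1=\cP_2=\mathbb Z/3\mathbb Z$, and put
\[
J_1=\mathbf1\{\pi_1=\pi_2+1\},\qquad J_2=\mathbf1\{\pi_2=\pi_1+1\},\qquad C=\mathbf1\{\pi_1=\pi_2\}.
\]
For either agent, policy $a$ earns $y_{a-1}-\lambda y_a$ against an opponent who uses the mixed policy $y$.

Let $(x,y)$ be a Nash equilibrium, and suppose that $y_j=0$. Policy $j+1$ then earns at most zero against $y$. Policy $j$ earns $y_{j+2}$, which is positive unless $y_{j+1}=1$. In that case policy $j+2$ earns one. Hence $j+1$ is not a best reply, and $x_{j+1}=0$. Applying the same implication alternately to the two agents gives $y_{j+2}=0$, $x_j=0$ and $y_{j+1}=0$. This is impossible, so $y$ has full support. By symmetry, so does $x$.

Each agent is therefore indifferent among its policies. Put $z_a=y_a-1/3$. Then $z_{a-1}-\lambda z_a$ does not depend on $a$, and its sum over $a$ is zero. Thus $z_{a-1}=\lambda z_a$ for all $a$. Since $\lambda\geq0$, the entries of $z$ cannot have both signs. They sum to zero, so $z=0$. The same argument applies to $x$. Both agents play uniformly, and expected depletion is $1/3$.
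\end{proof}

\section{Standard tools}\label{app:tools}

We use the minimax theorem, Kakutani's fixed-point theorem, and the Perron--Frobenius theorem. The last is needed in the form that a square matrix with nonnegative off-diagonal entries has a nonzero nonnegative left eigenvector. We also use the following two facts, both found in \citet{cesa2006}.

\begin{lemma}[Exponential weights]\label{lem:hedge}
Let $y^0,\ldots,y^{M-1}\in[-U,U]^N$. Let $w^k$ be the probability vector with $w^k_d\propto\exp(\eta\sum_{j<k}y^j_d)$, where $\eta=U^{-1}\sqrt{2\ln N/M}$. Then
\[
\max_d\sum_{k<M}y_d^k\leq\sum_{k<M}\langle w^k,y^k\rangle+U\sqrt{2M\ln N}.
\]
\end{lemma}

\begin{lemma}[Hoeffding--Azuma inequality]\label{lem:azuma}
Let $(\mathcal F_k)$ be a filtration, and let $Y_k\in[-U,U]$ be $\mathcal F_{k+1}$-measurable. For $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
\sum_{k<M}\bigl(Y_k-\E[Y_k\mid\mathcal F_k]\bigr)\leq U\sqrt{2M\ln(1/\beta)}.
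\]
\end{lemma}

\end{document}
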